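# Exact Data Augmentation for Simulated Quantum Annealing and the Square of the Quantum Gap

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Hu and Wang (2021) recast simulated quantum annealing as a data augmentation algorithm that constrains the total Hamming distance between neighboring Trotter slices. They proved geometric ergodicity with an unspecified rate. This article studies that rate when the constrained sampling step is exact and the transverse field is fixed. The cost function is arbitrary, while the inverse temperature $1/T$ and the number of slices $\tau$ must exceed fixed polynomials in the problem parameters. If only polynomially many levels lie near the ground state, the relaxation time is at most a polynomial in $\tau$ and $1/T$ times $\max\{1,\Delta^{-2}\}$, where $\Delta$ is the smallest quantum gap at nearby fields. At an isolated two-level first-order avoided crossing with $\Delta\le T^4$, the spectral gap of the chain is asymptotic to $2\Delta^2/(\tau T\delta)^2$, where $\delta$ is the jump in transverse magnetization. At such a crossing, local, global and Swendsen–Wang moves all need at least order $T^2/\Delta^2$ updates to mix.

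**KEYWORDS:** Avoided crossing; Data augmentation; Hamming distance; Simulated quantum annealing; Spectral gap

## 1. Introduction

Quantum annealing (QA) treats a combinatorial optimization problem by adding a transverse field to its cost function and slowly removing the field (Kadowaki and Nishimori 1998). Its running time is governed by the gap $\Delta$ between the two lowest energy levels. Simulated quantum annealing (SQA) replaces the quantum evolution by a Markov chain on $\tau$ coupled copies of the system, called Trotter slices (Martoňák, Santoro, and Tosatti 2002). Since SQA is used to predict the performance of QA, it matters whether its convergence is governed by the same gap.

The known answers are partial. General convergence theorems do not involve $\Delta$ (Morita and Nishimori 2008). Rapid mixing has been proved for special models (Crosson and Harrow 2016, 2021), but it can fail even when $\Delta$ is not small (Hastings 2013). From simulations and instanton calculations, Isakov et al. (2016) and Jiang et al. (2017) concluded that SQA tunnels at a rate of order $\Delta^2$ in double wells and certain ferromagnets. Shen et al. (2026) give a recent instanton analysis in continuous space. The work closest to ours is Andriyash and Amin (2017). Using perturbation theory, they found that paths visiting both wells of a double well have relative weight of order $\Delta^2/T^2$. They also argued that local moves can be exponentially slower than this weight suggests.

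Hu and Wang (2021) introduced a different chain, SQA-DA. It alternates between drawing a budget for the total neighboring Hamming distance and sampling parallel classical systems within that budget. Their Theorem 1 gives convergence at some geometric rate $\rho<1$. We ask how $\rho$ depends on the quantum system when the second step is exact.

At low temperature the answer is the square of the quantum gap. For every cost function with few low-lying levels, the relaxation time is at most $\Delta^{-2}$, up to polynomial factors. At an isolated first-order avoided crossing this order is attained, and we find the constant. The lower bound there extends to the usual SQA moves and to the cluster algorithm suggested by Hu and Wang. We know of no earlier proof of either bound for general cost functions.

Section 2 sets up QA and its path integral. Section 3 describes the exact chain and compares hard and soft constraints on the Hamming distance. The convergence results are in Section 4, an Ising example is in Section 5, and Section 6 discusses limitations. The appendices contain the proofs.

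## 2. Quantum Annealing and Its Path Integral

### 2.1. The Quantum Model

Let $H:\{-1,1\}^d\to[0,W]$ be any cost function, with $W\ge1$. Every Ising Hamiltonian has this form after adding a constant. Regard $H$ as a diagonal matrix, and set

$$\mathbf H_\gamma=H-\gamma X,\qquad X=\sum_{i=1}^d\sigma_i^x .$$

For $\gamma>0$, denote the eigenvalues by $E_0(\gamma)<E_1(\gamma)\le\cdots$ and real orthonormal eigenvectors by $\psi_0,\psi_1,\ldots$. By the Perron–Frobenius theorem we may take $\psi=\psi_0$ positive. Write $X_{kl}=\langle\psi_k,X\psi_l\rangle$. The gap is $\Delta(\gamma)=E_1-E_0$. The transverse magnetization and susceptibility are

$$m(\gamma)=-E_0'=X_{00},\qquad \chi(\gamma)=-E_0''=2\sum_{k\ge1}\frac{X_{0k}^2}{E_k-E_0}\le\frac{2d^2}{\Delta(\gamma)}.\tag{1}$$

With $\beta=1/T$, the partition function and the thermal population of the ground state are

$$Z(\gamma)=\operatorname{tr}e^{-\beta\mathbf H_\gamma},\qquad \alpha(\gamma)=e^{-\beta E_0(\gamma)}/Z(\gamma)\ge2^{-d}.$$

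### 2.2. Simulated Quantum Annealing

A configuration $\mathbf s=(s^1,\dots,s^\tau)$ is a ring of $\tau$ slices. A *kink* is a pair $(i,k)$ with $s_i^k\ne s_i^{k+1}$. The total neighboring Hamming distance $\Lambda(\mathbf s)$ is the number of kinks, and it is even. At field $\Gamma$, SQA targets

$$p_{\rm SQA}(\mathbf s)\propto q(\mathbf s)\,z^{\Lambda(\mathbf s)},\qquad q(\mathbf s)=\exp\Big(-\frac\beta\tau\sum_kH(s^k)\Big),\qquad z=\tanh\frac{\beta\Gamma}{\tau}.$$

In continuous imaginary time, the Dyson expansion gives $Z(\gamma)=\sum_{j\ge0}c_j\gamma^{2j}$. Here $c_j$ is the integral of $\exp(-\int H(\xi_t)\,dt)$ over paths $\xi$ on a circle of length $\beta$ having $2j$ single-spin jumps, with Lebesgue measure on the jump times. The law of half the number of jumps is

$$P_\gamma(j)=c_j\gamma^{2j}/Z(\gamma).$$

## 3. Data Augmentation for SQA

### 3.1. The Exact SQA-DA Chain

Let $\lambda=-\ln z$. One iteration of the algorithm of Hu and Wang (2021) is as follows.

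*Step 1.* Set $y=\Lambda(\mathbf s)+\mathrm{Exp}(\lambda)$.

*Step 2.* Draw a new $\mathbf s$ from the law proportional to $q(\mathbf s)\,\mathbf I(\Lambda(\mathbf s)\le y)$.

We call the chain *exact* when Step 2 is an exact draw. It is then reversible with nonnegative spectrum (Liu, Wong, and Kong 1994). Its second largest eigenvalue $\rho$ is the optimal geometric rate, and its relaxation time is $t_{\rm rel}=1/(1-\rho)$.

The exact chain is an idealization. For $y<2$, Step 2 samples the classical Gibbs law at temperature $T$. Its role is that of a benchmark for implementations that replace Step 2 by a Markov move; see Qin, Ju, and Wang (2023) for comparisons of this kind.

### 3.2. Hard and Soft Constraints

Hu and Wang compare the budget $y$ and the field $\Gamma$ to the lasso and to ridge regression. The next result bounds how far the two can differ. Every prescribed number of jumps has probability at least of order $\alpha\Delta^2$, up to polynomial factors, under a suitable field.

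**Proposition 1.** *For every $H$, $\beta>0$ and integer $l\ge0$, the equation $\beta\gamma m(\gamma)=2l+1$ has a unique solution $\gamma_l>0$, and*

$$P_{\gamma_l}(l)\ \ge\ \frac{\alpha(\gamma_l)}{64\,(2l+1+\beta W)^2\,\big(2l+1+\beta\gamma_l^2\chi(\gamma_l)\big)^2}.$$

The square comes from the ring of slices. We bound the probability that half of the ring carries $l$ jumps, and then glue two such halves together.

## 4. Convergence Theory

Throughout, $b$ and $C$ are sufficiently large absolute constants. We assume the following.

**(C1)** For some $n\ge2$, the numbers $d$, $W$, $\Gamma$ and $1/\Gamma$ are at most $n$. Moreover $\beta\ge n^b$ and $\tau\ge\beta^4$.

The symbol $o(1)$ denotes a quantity tending to zero as $\beta\to\infty$, uniformly over all instances and parameters satisfying the stated conditions.

### 4.1. General Transverse Field

Let $I=[\Gamma-\beta^{-1/5},\Gamma+\beta^{-1/5}]$.

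**Theorem 1.** *Under (C1), the exact SQA-DA chain satisfies*

$$t_{\rm rel}\le n^C\tau^2\beta^3\max_{\gamma\in I}\frac{(1+\chi(\gamma))^2}{\alpha(\gamma)}.$$

**Corollary 1.** *Assume (C1), and suppose that $E_k(\Gamma)-E_0(\Gamma)\ge1/n$ for some $k\ge1$. With $\Delta_I=\min_{\gamma\in I}\Delta(\gamma)$,*

$$t_{\rm rel}\le k\,\tau^2\beta^4\max\{1,\Delta_I^{-2}\}.$$

*Remark 1.* For $k=1$, an inverse-polynomial quantum gap at the single field $\Gamma$ gives a polynomial relaxation time. Small gaps elsewhere on the annealing path have no effect. Under these conditions, any exponential slowdown of the kind found by Hastings (2013) must arise within Step 2. Theorem 1 can be much stronger than the corollary, because $\chi$ ignores levels that $X$ does not couple to the ground state. One such level is the odd partner of the ground state when $H(-s)=H(s)$.

### 4.2. First-Order Avoided Crossings

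Write $\Delta=\Delta(\Gamma)$.

**(C2)** We have $E_2(\Gamma)-E_0(\Gamma)\ge1/n$ and $\Delta\le\beta^{-4}$. Moreover $\Delta'(\Gamma)=0$ and $\Delta\,\Delta''(\Gamma)=\delta^2$ for some $\delta\ge1/n$.

This is the Landau–Zener situation $\Delta(\gamma)^2\approx\Delta^2+\delta^2(\gamma-\Gamma)^2$. Two levels, separated from all others, nearly cross, and $m$ jumps by about $\delta$. When $\Delta$ is exponentially small in $n$, the conditions allow all large polynomial values of $\beta$ and $\tau\ge\beta^4$.

**Theorem 2.** *Assume (C1) and (C2).*

*(i) There are numbers $\mu_-$ and $\mu_+=\mu_-+\beta\Gamma\delta$ such that $p_{\rm SQA}(|\Lambda-\mu_\pm|\le\beta^{0.6})=1/2+o(1)$ for each sign. For every even $\ell\in[\mu_-+\beta^{0.6},\,\mu_+-\beta^{0.6}]$,*

$$p_{\rm SQA}(\Lambda=\ell)=(1+o(1))\,\frac{\beta\Delta^2}{4\Gamma\delta}.$$

*(ii) The exact SQA-DA chain satisfies*

$$1-\rho=(2+o(1))\left(\frac{\Delta}{\tau T\delta}\right)^2 .$$

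*Remark 2.* The Hamming distance thus has two peaks joined by a flat valley of total mass about $\beta^2\Delta^2/8$. This mass agrees with the weight computed by Andriyash and Amin (2017). Flat valleys and two-level approximations are familiar from finite-size scaling at classical first-order transitions (Binder 1982; Privman and Fisher 1983). The theorem derives the valley pointwise, at polynomial $\tau$, from spectral assumptions alone. It also shows that the exponent 2 in Corollary 1 cannot be lowered.

The valley slows down other algorithms as well.

**Corollary 2.** *Assume (C1) and (C2). Consider a sequence of updates, each preserving $p_{\rm SQA}$. Suppose that, in equilibrium, each changes $\Lambda$ by more than $\beta\Gamma\delta/4$ with probability at most $\beta^2\Delta^2$. Then, from a suitable initial law, the total variation distance to $p_{\rm SQA}$ exceeds $1/4$ throughout the first $(\beta\Delta)^{-2}/10$ updates. The hypothesis holds for:*

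*(i) single-spin moves, and global moves that flip one site in all slices;*

*(ii) SQA-DA with Step 2 replaced by any move that preserves its target law;*

*(iii) for Ising costs, Swendsen–Wang updates that use bonds within slices and links between slices.*

*Remark 3.* Hu and Wang (2021, sec. 6) suggest the updates in (iii) as a possible acceleration. At a crossing satisfying (C2), they cannot improve the order $\Delta^{-2}$.

## 5. An Ising Example

The following instance is a perturbative crossing of the type described by Amin and Choi (2009). It shows that the conditions can be met by two-body costs.

**Proposition 2.** *Let $d$ be odd and large, let $\epsilon=d^{-8}$, and let*

$$H(s)=\mathrm{const}-\sum_{i<d}s_is_{i+1}-\tfrac14s_1+\big(\tfrac14-\epsilon\big)s_2,\qquad \min H=0 .$$

*There is a field $\Gamma\asymp d^{-4}$ with $\Delta\le d^{-d}$ and $\delta\asymp d^{-4}$ at which (C1) and (C2) hold with $n=d^5$, whenever $d^{5b}\le\beta\le d^{d/4}$ and $\tau\ge\beta^4$.*

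## 6. Conclusion and Discussion

The total neighboring Hamming distance carries quantitative information about the quantum spectrum. At low temperature and with few low-lying levels, bottlenecks in its law are no deeper than the squared gap, up to polynomial factors. At an isolated first-order crossing, they determine the rate of exact data augmentation to leading order.

The results have four limitations. The upper bounds count exact draws in Step 2, so they do not give efficient algorithms. All bounds concern a fixed field; we do not claim that a schedule passing through a crossing out of equilibrium needs time $\Delta^{-2}$. The exponent $b$ is large, and we have not tried to reduce it. Finally, (C2) allows exactly two low levels. Crossings with additional spin-flip partners, as expected without local fields, are covered by Theorem 1 but not by Theorem 2.

## Appendix A. Proof of Proposition 1

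We first record some bounds on the ground state. The eigenvalue equation is

$$(H(x)-E_0)\,\psi(x)=\gamma\sum_{x'\sim x}\psi(x'),$$

and $-\gamma d\le E_0\le W-\gamma d$. Thus $\psi(x)\ge\psi(x')/\kappa$ for neighbors $x\sim x'$, where $\kappa=d+W/\gamma$. Also $\gamma m=\langle\psi,H\psi\rangle-E_0\ge-E_0$. We obtain

$$d/\kappa\le m\le d,\qquad \gamma m\ge\gamma d-W,\qquad \Delta(\gamma)\ge2\gamma\kappa^{-2d}.\tag{A.1}$$

For the last bound, write

$$\Delta(\gamma)=\min_f\frac{\gamma\sum_{\{x,x'\}:x\sim x'}\psi(x)\psi(x')(f(x)-f(x'))^2}{\operatorname{Var}_{\psi^2}f}.$$

Then use $\min\psi\ge\kappa^{-d}\max\psi$ and the fact that the hypercube Laplacian has gap 2.

Since $m$ is positive and nondecreasing, $\gamma m(\gamma)$ increases continuously from 0 to $\infty$. Hence $\gamma_l$ exists, is unique, and increases with $l$. Fix $\gamma=\gamma_l$ and $L=\beta/2$.

*Gluing two halves.* Write $e^{-L\mathbf H_\gamma}=\sum_kB_k$, where $B_k$ collects the paths with $k$ jumps. Each $B_k$ is symmetric with nonnegative entries, so

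$$c_l\gamma^{2l}=\sum_k\operatorname{tr}(B_kB_{2l-k})\ge\operatorname{tr}B_l^2\ge\langle\psi,B_l\psi\rangle^2 .$$

Let $\xi$ be the stationary Markov chain with law $\psi^2$ that jumps from $x$ to $x'\sim x$ at rate $\gamma\psi(x')/\psi(x)$. Its total rate at $x$ is $H(x)-E_0$. Let $N_t$ count its jumps in $(t,t+L]$. Then $\Pr(N_0=l)=e^{LE_0}\langle\psi,B_l\psi\rangle$, and therefore

$$P_\gamma(l)\ge\alpha(\gamma)\Pr(N_0=l)^2.\tag{A.2}$$

*Counting crossings.* The mean jump rate is $r=\gamma m$, and every total rate is at most $r+W$. By the choice of $\gamma$, we have $\mathrm EN_t=l+1/2$.

Almost surely $N_t$ moves by unit steps. A step from $l$ to $l+1$ at time $t$ requires a jump of $\xi$ at time $t+L$, preceded by exactly $l$ jumps in $[t,t+L)$. The expected number of such steps during $[0,S]$ is therefore at most $S(r+W)\Pr(N_0=l)$. By stationarity, the reverse steps have the same expected number. Thus

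$$\Pr(N_t\text{ crosses }l+\tfrac12\text{ during }[0,S])\le2S(r+W)\Pr(N_0=l).\tag{A.3}$$

The jump times have pair density $r^2+\gamma^2\sum_{k\ge1}X_{0k}^2e^{-|u|(E_k-E_0)}$ at lag $u$. By (1), their covariance measure is nonnegative with total mass $\sigma^2=r+\gamma^2\chi$. Now $\int_0^SN_t\,dt$ is the sum over jump times of a function $\phi$ with $0\le\phi\le L$ and $\int\phi=SL$. Its variance is at most $\sigma^2\int\phi^2\le\sigma^2SL^2$.

If there is no crossing, this integral differs from its mean by at least $S/2$. For $S=2\sigma^2\beta^2$, Chebyshev's inequality shows that a crossing has probability at least $1/2$. Hence (A.3) gives

$$\Pr(N_0=l)\ge\frac1{8\,\beta\sigma^2\cdot\beta(r+W)}.$$

Substitute this into (A.2) and use $\beta r=2l+1$. $\square$

## Appendix B. Proofs of Theorem 1 and Corollary 1

From now on $Q$ stands for a power of $n$ with an absolute exponent, which may change between occurrences. We take $b$ so large that every such $Q$ is at most $\beta^{0.001}$ and $\beta$ exceeds any absolute constant needed. Put

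$$w=z^2=(1+o(1))(\beta\Gamma/\tau)^2,\qquad M=\lceil\beta d(W+3\Gamma)\rceil\le Q\beta,\qquad P=P_\Gamma .$$

Let $a_j=\sum_{\Lambda(\mathbf s)=2j}q(\mathbf s)$ and $Z_\tau=\sum_ja_jw^j$. Then $\hat P(j)=a_jw^j/Z_\tau$ is the law of $\Lambda/2$ under $p_{\rm SQA}$.

The first lemma shows that discretization changes probabilities only by a relative error. This is needed because the valley is exponentially deep.

**Lemma 1.** *Under (C1):*

*(i) $(2j+1)(2j+2)\,c_{j+1}\ge\beta c_j/(eW)$ for all $j\ge0$.*

*(ii) $\hat P(j+1)\le\hat P(j)/3$ and $P(j+1)\le P(j)/3$ for $j\ge M$.*

*(iii) $a_j(\beta/\tau)^{2j}=(1+o(1))c_j$ and $\hat P(j)=(1+o(1))P(j)$, uniformly for $j\le2M$.*

*Proof.* Take a path with $2j$ jumps and flip spin 1 on an arc of length less than $1/W$. The arcs have total measure $\beta/W$, and the weight decreases by at most a factor $e$. Each resulting path arises from at most $(2j+1)(2j+2)$ arcs. This proves (i).

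Next divide the circle into $\tau$ equal bins, and read a path with $2j$ jumps at their endpoints. Call the path *simple* if no spin jumps twice in one bin. Each $\mathbf s$ with $2j$ kinks comes from a set of simple paths of measure $(\beta/\tau)^{2j}$. Their weights are $q(\mathbf s)e^{O(j\beta W/\tau)}$.

From a nonsimple path, delete two jumps of one spin in one bin. This shows that the nonsimple paths have total weight at most $(d\beta^2/\tau)c_{j-1}$. By (i), whenever the error term is small,

$$a_j(\beta/\tau)^{2j}=c_j\big(1+O(j^2\beta dW/\tau)\big).\tag{B.1}$$

For $j\le2M$ the error is $O(Q/\beta)$.

For (ii), take $\mathbf s$ with $2j+2$ kinks. On the sites that have kinks, these cut the rings into $2j+2$ arcs of total length at most $d\tau$. At least $j+1$ arcs have length at most $d\tau/(j+1)$. Flipping one of them removes two kinks and changes $\ln q$ by at most $\beta dW/(j+1)\le1$. Each result arises from at most $(d\tau)^2/(j+1)$ arcs. Consequently

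$$wa_{j+1}\le e\Big(\frac{\beta\Gamma d}{j+1}\Big)^2a_j\le a_j/3 .$$

Letting $\tau\to\infty$ in (B.1) gives the same bound for $P$.

Finally, $a_jw^j=(1+o(1))c_j\Gamma^{2j}$ for $j\le2M$, and by (ii) both tails beyond $2M$ are negligible. This proves (iii). $\square$

As with other slice samplers (Natarovskii, Rudolf, and Sprungk 2021), the rate reduces to a one-dimensional problem. Define

$$R_l=\frac{P([0,l])\,P((l,\infty))}{P(l)},\qquad\mathcal R=\sum_{l<M}R_l .$$

**Lemma 2.** *Under (C1), $w\,t_{\rm rel}\le(1+o(1))(\sqrt{\mathcal R}+3)^2$. For every nonconstant sequence $g$ that is constant on $[M,\infty)$,*

$$w\,t_{\rm rel}\ge(1-o(1))\,\frac{\operatorname{Var}_Pg}{\sum_kP(k)(g_{k+1}-g_k)^2}.$$

*Proof.* Let $Y=\lfloor y/2\rfloor$ and $A_k=\sum_{j\le k}a_j$. In equilibrium, for $j\le k$,

$$\Pr(\Lambda=2j,\,Y=k)=(1-w)w^ka_j/Z_\tau .$$

So $Y$ has law $\nu_k=(1-w)w^kA_k/Z_\tau$.

For a function $f$ of $\mathbf s$, put $g_k=\mathrm E(f\mid Y=k)$. The Dirichlet form of the chain is $\mathcal E=\mathrm E\operatorname{Var}(f\mid Y)$, and $\operatorname{Var}f=\mathcal E+\operatorname{Var}_\nu g$. Therefore

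$$t_{\rm rel}=1+\sup_f\frac{\operatorname{Var}_\nu g}{\mathcal E}.$$

Replacing $f$ by $\mathrm E(f\mid\Lambda)$ preserves $g$ and does not increase $\mathcal E$. We may thus take $f=f_j$ on $\{\Lambda=2j\}$. Every sequence $g$ that is constant from the largest possible $j$ onward arises in this way.

The sums $S_k=\sum_{j\le k}a_j(f_j-g_k)^2$ obey the updating formula

$$S_{k+1}-S_k=\frac{A_kA_{k+1}}{a_{k+1}}(g_{k+1}-g_k)^2 .$$

Summation by parts in $\mathcal E=(1-w)\sum_kw^kS_k/Z_\tau$ gives

$$\mathcal E=\frac w{1-w}\sum_{k:\,a_{k+1}>0}\nu_k\frac{A_{k+1}}{a_{k+1}}(g_{k+1}-g_k)^2.\tag{B.2}$$

By Lemma 1, $a_{k-1}/a_k\le Q\beta^3/\tau^2=o(1)$ for $1\le k\le2M$. In this range $A_k=(1+o(1))a_k$ and $\nu_k=(1+o(1))P(k)$. For $k\ge M$,

$$\nu_{k+1}=w\nu_k+(1-w)\hat P(k+1)\le(w+\tfrac13)\nu_k\le\nu_k/2 .$$

Hence $\nu((l,\infty))=(1+o(1))P((l,\infty))$ for $l<M$. The lower bound now follows from (B.2).

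For the upper bound, (B.2) gives $\mathcal E\ge w\mathcal D$, where $\mathcal D=\sum_k\nu_k(g_{k+1}-g_k)^2$. Let $\tilde g_k=g_{\min(k,M)}$. By the Cauchy–Schwarz inequality,

$$\operatorname{Var}_\nu\tilde g=\sum_{i<k}\nu_i\nu_k(\tilde g_k-\tilde g_i)^2\le\mathcal D\sum_{l<M}\frac{\nu([0,l])\,\nu((l,\infty))}{\nu_l}=(1+o(1))\mathcal R\mathcal D .$$

Write $g_k-\tilde g_k$ as a sum of increments. Minkowski's inequality and the geometric decay of $\nu$ give $\|g-\tilde g\|_{L^2(\nu)}\le\sum_{i\ge1}2^{-i/2}\sqrt{\mathcal D}\le3\sqrt{\mathcal D}$. Combining the two bounds finishes the proof. $\square$

To discard fields far from $\Gamma$, we use the theorem of Stahl (2013), formerly the Bessis–Moussa–Villani conjecture. *For a Hermitian matrix $A$ and a positive semidefinite matrix $B$, the function $t\mapsto\operatorname{tr}e^{A-tB}$ is the Laplace transform of a positive measure of compact support.*

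**Lemma 3.** *Under (C1), for $l<M$,*

$$R_l\le\frac1{P_{\gamma_l}(l)}\le Q\beta^4\,\frac{(1+\chi(\gamma_l))^2}{\alpha(\gamma_l)}.$$

*If $\gamma_l\notin I$, then also $R_l\le M+1$.*

*Proof.* If $\gamma_l\le\Gamma$, then

$$R_l\le\sum_{i\le l}\frac{c_i}{c_l}\Gamma^{2(i-l)}\le\sum_{i\le l}\frac{c_i}{c_l}\gamma_l^{2(i-l)}\le\frac1{P_{\gamma_l}(l)}.$$

If $\gamma_l>\Gamma$, use the sum over $i>l$ instead. By (A.1), $1/(\beta d)\le\gamma_l\le Q$, so Proposition 1 gives the second inequality. Together with (1), (A.1) and $\alpha\ge2^{-d}$, it also gives the crude bound

$$\ln\big(1/P_{\gamma_l}(l)\big)=O(d\ln\beta)\le\beta^{0.01}.\tag{B.3}$$

We claim that $P(l+1)\ge P(l)$ when $\gamma_l$ lies below $I$, and that $P(l+1)\le P(l)$ when it lies above $I$.

First let $l\le\beta^{0.49}$. Then $\gamma_l<\Gamma$, because $\beta\Gamma m(\Gamma)\ge\beta/Q$. Lemma 1(i) gives $P(l+1)\ge P(l)$.

Now let $l>\beta^{0.49}$. Apply Stahl's theorem with $A=-\beta H$ and $B=\beta(d-X)$. It shows that $Z(\gamma)=\int e^{\gamma x}\,\theta(dx)$ for a positive measure $\theta$ of compact support. Hence $(2j)!\,c_j=\int x^{2j}\theta(dx)$ is log-convex in $j$. With $r_j=\gamma_l^2c_{j+1}/c_j$, this says that $(2j+1)(2j+2)r_j$ is nondecreasing. For $k=\lfloor\sqrt l\rfloor$ it follows that

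$$\frac{P_{\gamma_l}(l+k)}{P_{\gamma_l}(l)}=\prod_{i=0}^{k-1}r_{l+i}\ge e^{-3}r_l^{\,k},\qquad \frac{P_{\gamma_l}(l-k)}{P_{\gamma_l}(l)}=\prod_{i=1}^kr_{l-i}^{-1}\ge e^{-3}r_l^{-k}.$$

By (B.3), $|\ln r_l|\le(\beta^{0.01}+3)/k\le\beta^{-0.23}$. But $P(l+1)/P(l)=r_l(\Gamma/\gamma_l)^2$, and $|\ln(\Gamma/\gamma_l)|\ge\beta^{-0.2}/Q$ outside $I$. This proves the claim.

Recall that $\gamma_l$ increases with $l$. If it lies below $I$, then $P$ is nondecreasing on $[0,l]$, so $R_l\le M$. If it lies above $I$, then $P$ is nonincreasing on $[l,M]$, and Lemma 1(ii) gives $R_l\le M+1$. $\square$

*Proof of Theorem 1.* Lemma 3 gives $\mathcal R\le Q\beta^5\max_I(1+\chi)^2/\alpha$. Apply Lemma 2 with $1/w\le Q\tau^2/\beta^2$. $\square$

*Proof of Corollary 1.* On $I$, each eigenvalue moves by at most $d\beta^{-1/5}$. Hence $E_k-E_0\ge1/(2n)$ there, and $1/\alpha\le k+2^de^{-\beta/(2n)}\le2k$. Now use Theorem 1 and (1). $\square$

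## Appendix C. Proof of Theorem 2

By (A.1), $\Delta\ge e^{-Q}$. Errors of order $e^{-\beta^{0.19}}$ are therefore negligible compared with $\Delta^2$ divided by any fixed power of $\beta$.

**Reduction to two levels.** Let $E_*=(E_0(\Gamma)+E_1(\Gamma))/2$. For complex $\gamma$ with $|\gamma-\Gamma|\le1/(8n^2)$, the spectrum of $\mathbf H_\gamma$ lies within $1/(8n)$ of that of $\mathbf H_\Gamma$. Exactly two eigenvalues lie within $1/(2n)$ of $E_*$, and the rest have real part at least $E_*+1/(2n)$.

Write these two as $\bar E\pm\sqrt D$. The functions $\bar E$ and $D$ are analytic (Kato 1995, chap. II). By Cauchy's estimates, their first three derivatives are bounded by $Q$ on half the disk. For real $\gamma$ we have $D=\Delta(\gamma)^2/4$, so (C2) gives

$$D(\gamma)=\Delta^2/4+(\gamma-\Gamma)^2\big(\delta^2/4+O(Q|\gamma-\Gamma|)\big).$$

On a disk of radius $1/Q$ we may therefore write $D=\Delta^2/4+U^2$. Here $U$ is analytic, bounded and real on the real axis, with $U(\Gamma)=0$ and $U'(\Gamma)=\delta/2$.

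For $v\in[-1,1]$ and $|\zeta|\le1/Q$, define

$$F_v(\zeta)=E_*-\bar E(\Gamma e^\zeta)+vU(\Gamma e^\zeta).$$

Then

$$\beta F_v(\zeta)=\mu_v\zeta+\tfrac12V_v\zeta^2+O(Q\beta|\zeta|^3).\tag{C.1}$$

The coefficients are real and affine in $v$, with $\mu_v=\mu_0+v\beta\Gamma\delta/2$ and $|V_v|\le Q\beta$. Set $\mu_\pm=\mu_{\pm1}$.

We use an identity familiar from the telegraph process (Kac 1974):

$$2\cosh\sqrt{u^2+\varepsilon^2}=\int_{[-1,1]}e^{uv}\,\omega(dv).$$

Here $\omega$ has unit atoms at $\pm1$ and density

$$2\sum_{k\ge1}\frac{\varepsilon^{2k}(1-v^2)^{k-1}}{4^kk!\,(k-1)!}$$

in between. Indeed, the beta integral shows that the coefficient of $\varepsilon^{2k}u^{2i}$ is $2\binom{k+i}k/(2k+2i)!$ on both sides. With $\varepsilon=\beta\Delta/2$, the density is uniformly $(1+o(1))\beta^2\Delta^2/8$. Taking $u=\beta U$ gives

$$e^{\beta E_*}Z(\Gamma e^\zeta)=\int e^{\beta F_v(\zeta)}\,\omega(dv)+O(2^de^{-\beta/(2n)}).\tag{C.2}$$

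In particular, $e^{\beta E_*}Z(\Gamma)=2+o(1)$.

**Decay away from the real axis.** For $|\phi|\le\pi/2$, the Hermitian part of $\mathbf H_{\Gamma e^{i\phi}}$ is $\mathbf H_{\Gamma\cos\phi}$. By (A.1), every eigenvalue $E$ of $\mathbf H_{\Gamma e^{i\phi}}$ thus satisfies

$$\operatorname{Re}E\ge E_0(\Gamma)+\int_{\Gamma\cos\phi}^\Gamma m(\gamma)\,d\gamma\ge E_*-\Delta/2+\phi^2/Q.\tag{C.3}$$

Since $(\sqrt D-U)(\sqrt D+U)=\Delta^2/4$, each of $\bar E\pm U$ lies within $\Delta/2$ of an eigenvalue. So $\operatorname{Re}F_{\pm1}(i\phi)\le\Delta-\phi^2/Q$ for $|\phi|\le1/Q$. Compare this with (C.1) at $\phi=1/\beta$, using $\Delta\le\beta^{-4}$. We get $V_{\pm1}\ge\beta/Q$, and hence $\beta/Q\le V_v\le Q\beta$ for all $v$.

**A local limit theorem.** Since $Z$ is even, for every integer $j$,

$$c_j\Gamma^{2j}=\frac1\pi\int_{-\pi/2}^{\pi/2}Z(\Gamma e^{i\phi})e^{-2ij\phi}\,d\phi ,$$

where $c_j=0$ for $j<0$. Let $\phi_0=\beta^{-0.35}$. By (C.3), the range $|\phi|>\phi_0$ contributes $O(e^{-\beta^{0.19}})$ after multiplication by $e^{\beta E_*}$. In view of (C.2), it remains to estimate

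$$G_v(j)=\frac1\pi\int_{-\phi_0}^{\phi_0}e^{\beta F_v(i\phi)-2ij\phi}\,d\phi .$$

Put $t=2j-\mu_v$. For $|\zeta|\le2\phi_0$, (C.1) shows that

$$e^{\beta F_v(\zeta)-2j\zeta}=(1+o(1))\,e^{-t\zeta+V_v\zeta^2/2}.$$

Move the segment of integration to $\operatorname{Re}\zeta=h$, where $h=\operatorname{sgn}(t)\min\{|t|,\beta^{0.6}\}/V_v$. Note that $|h|\le\phi_0$. On the two connecting segments, the integrand has modulus at most $2e^{-V_v\phi_0^2/2}$, which is negligible.

If $|t|\le\beta^{0.6}$, the integrand on the new segment is $(1+o(1))e^{-t^2/(2V_v)}e^{-V_v\phi^2/2}$. Otherwise its modulus is at most $2e^{-\beta^{1.2}/(2V_v)}=O(e^{-\beta^{0.19}})$. Let $\varphi_v$ be the normal density with mean $\mu_v$ and variance $V_v$. In both cases,

$$G_v(j)=(2+o(1))\varphi_v(2j)+O(e^{-\beta^{0.19}}).$$

Therefore, uniformly in $j$,

$$P(j)=(1+o(1))\int\varphi_v(2j)\,\omega(dv)+O(e^{-\beta^{0.19}}).\tag{C.4}$$

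**Proof of (i).** Each atom of $\omega$ contributes mass $1/2+o(1)$ to the window $|2j-\mu_\pm|\le\beta^{0.6}$. The mean of $2j$ under $P$ is $\Gamma Z'(\Gamma)/Z(\Gamma)\le\beta\Gamma d$. So both windows, and the interval between them, lie in the range $j<M$.

Suppose that $2j=\mu_{v_0}$ with $v_0\in[-1,1]$. Only $|v-v_0|\le Q\beta^{-0.4}$ contributes appreciably to $\int_{-1}^1\varphi_v(2j)\,dv$. In that range, replacing $V_v$ by $V_{v_0}$ changes $\varphi_v(2j)$ by a factor $1+o(1)$. The integral is thus $(2+o(1))/(\beta\Gamma\delta)$ if $2j$ is at least $\beta^{0.6}$ from both endpoints. It is at least $(1-o(1))/(\beta\Gamma\delta)$ throughout $[\mu_-,\mu_+]$.

Put $\eta=\beta\Delta^2/(4\Gamma\delta)$. By (C.4),

$$\begin{aligned}P(j)&=(1+o(1))\eta&&\text{if }\mu_-+\beta^{0.6}\le2j\le\mu_+-\beta^{0.6},\\ P(j)&\ge\eta/3&&\text{if }\mu_-\le2j\le\mu_+ .\end{aligned}\tag{C.5}$$

Lemma 1(iii) transfers these estimates to $p_{\rm SQA}$.

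**Proof of (ii).** The first range in (C.5) contains $(1+o(1))\beta\Gamma\delta/2$ indices, each with $R_l=(1+o(1))/(4\eta)$. Their contribution to $\mathcal R$ is

$$(1+o(1))\mathcal R_*,\qquad\mathcal R_*=\frac{\Gamma^2\delta^2}{2\Delta^2}\ge\frac{\beta^8}Q .$$

The other indices with $2l\in[\mu_-,\mu_+]$ contribute $O(\beta^{0.6}/\eta)=o(\mathcal R_*)$. We show that every remaining $l<M$ has $R_l\le\beta^6$.

If $2l$ is within $\beta^{0.49}$ of $\mu_-$ or $\mu_+$, then (C.4) gives $R_l\le1/P(l)\le\beta$.

Otherwise, $2l$ is more than $\beta^{0.49}$ from $[\mu_-,\mu_+]$. For real $\gamma=\Gamma e^\zeta$ with $|\gamma-\Gamma|\le\beta^{-0.6}$, differentiate $E_0=\bar E-\sqrt D$. With $v=U/\sqrt D\in(-1,1)$, this gives

$$\beta\gamma m(\gamma)=\beta F_v'(\zeta)=\mu_v+O(Q\beta^{0.4}).$$

Hence $|\gamma_l-\Gamma|>\beta^{-0.6}$. If $\gamma_l\in I$, then $\Delta(\gamma_l)\ge2|U(\gamma_l)|\ge\beta^{-0.6}/Q$ and $\alpha(\gamma_l)\ge1/3$. Lemma 3 and (1) then give $R_l\le Q\beta^{5.2}$. If $\gamma_l\notin I$, Lemma 3 gives $R_l\le M+1$.

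The remaining indices thus contribute at most $Q\beta^7=o(\mathcal R_*)$. By Lemma 2, $w\,t_{\rm rel}\le(1+o(1))\mathcal R_*$.

For the reverse inequality, let $g$ rise linearly from 0 to 1 across the first range in (C.5) and be constant on either side. Then $\operatorname{Var}_Pg=1/4+o(1)$ and

$$\sum_kP(k)(g_{k+1}-g_k)^2=(2+o(1))\frac\eta{\beta\Gamma\delta}.$$

Lemma 2 gives $w\,t_{\rm rel}\ge(1-o(1))\mathcal R_*$. Finally, $w/\mathcal R_*=(2+o(1))\beta^2\Delta^2/(\tau\delta)^2$. $\square$

## Appendix D. Proof of Corollary 2

Let $A=\{\Lambda<\mu_0\}$, so that $p_{\rm SQA}(A)=1/2+o(1)$. An update that leaves $A$ either changes $\Lambda$ by more than $\beta\Gamma\delta/4$ or starts with $\Lambda\in[\mu_0-\beta\Gamma\delta/4,\mu_0)$. By Theorem 2, the latter event has probability $(1+o(1))\beta^2\Delta^2/32$.

Start from $p_{\rm SQA}(\cdot\mid A)$. A union bound shows that the probability of leaving $A$ within $t$ updates is at most $2.3\,t\beta^2\Delta^2$. For $t\le(\beta\Delta)^{-2}/10$, the total variation distance is therefore at least $1/2-0.23-o(1)>1/4$.

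We now verify the hypothesis. Recall that $\beta\Gamma\delta\ge\beta/Q$ and $\Delta\ge e^{-Q}$.

In case (i), $\Lambda$ changes by at most 2.

In case (ii), the old and new configurations have the same equilibrium joint law with $y$. For each of them, $y-\Lambda$ is exponential with rate $\lambda\ge1$. A change larger than $r$ has probability at most $2e^{-r}$.

In case (iii), use the coupling of Edwards and Sokal (1988). A link between unequal spins is closed, and a link between equal spins is closed independently with probability $z$. The number of closed links is thus $\Lambda+\mathrm{Bin}(d\tau-\Lambda,z)$. By Lemma 1(ii) and Bernstein's inequality, it equals $\Lambda+d\tau z+O(\beta^{0.6})$ except with probability $O(e^{-\beta^{0.19}})$. The new configuration has the same joint law with the links. Outside an event of that probability, $\Lambda$ therefore changes by $O(\beta^{0.6})$. $\square$

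## Appendix E. Proof of Proposition 2

After a shift of energy, the configurations $\pm\mathbf 1$ have energies $\mp\epsilon$, and all others have energy at least $3/2$. Hence $E_2-E_0\ge1$ for $\gamma=O(d^{-4})$.

Restrict $\mathbf H_\gamma$ to each of the sets $\{\pm\sum_is_i>0\}$. Let $e_\pm(\gamma)$ and $u_\pm$ be the ground energies and unit ground states of these restrictions. Nondegenerate perturbation theory converges when $d\gamma$ is below an absolute constant, and it gives

$$e_\pm=\mp\epsilon-\kappa_\pm\gamma^2+O(d^3\gamma^3),\qquad e_\pm'=-2\kappa_\pm\gamma+O(d^3\gamma^2).$$

Here $\kappa_\pm$ is the sum of the reciprocal single-flip costs at $\pm\mathbf 1$. Only sites 1 and 2 contribute to the difference:

$$\kappa_--\kappa_+=\big(\tfrac23+\tfrac29\big)-\big(\tfrac25+\tfrac27\big)+O(\epsilon)=\tfrac{64}{315}+O(\epsilon).$$

So $e_+=e_-$ at some $\gamma_*\asymp d^{-4}$, and $|e_+'-e_-'|\asymp d^{-4}$ there.

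The order-$k$ term in the series for $u_\pm$ has norm at most $(Cd\gamma)^k$ and is supported within distance $k$ of $\pm\mathbf 1$. The boundary of either set is at distance $(d-1)/2$. Thus, at $\gamma_*$, the orthonormal vectors $u_\pm$ solve the full eigenvalue equation with the same energy and with residual $O(d^{-1.4d})$. It follows that $\Delta(\gamma_*)=O(d^{-1.4d})$ and that $u_\pm$ span the two lowest levels up to the same error.

Since $\langle u_\pm,Xu_\pm\rangle=-e'_\pm$ and $\langle u_+,Xu_-\rangle$ is superpolynomially small, the two eigenvalues of $(X_{kl})_{k,l\in\{0,1\}}$ differ by an amount $\delta_*\asymp d^{-4}$. For $D=\Delta(\gamma)^2/4$, second-order perturbation theory at $\gamma_*$ gives

$$D'=O(d\,\Delta(\gamma_*)),\qquad 2D''=(X_{00}-X_{11})^2+4X_{01}^2+O(d^2\Delta(\gamma_*))=(1+o(1))\delta_*^2 .$$

As at the start of Appendix C, $|D'''|\le Q$ nearby. Therefore $D$ has a local minimum $\Gamma$ within $Q\Delta(\gamma_*)$ of $\gamma_*$, with $\Delta(\Gamma)\le\Delta(\gamma_*)$ and $\delta^2=2D''(\Gamma)\asymp d^{-8}$. Conditions (C1) and (C2) follow for large $d$. $\square$
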